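# Robust Correlation Clustering by Deleting Random Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Robust-Correlation-Clustering, the edges of an $n$-vertex graph are labeled $+$ or $-$. One may discard $m$ vertices, and must cluster the rest so as to contradict as few labels as possible. Devvrit, Krishnaswamy and Rajaraman (APPROX 2019) proved by LP rounding that, on complete graphs, one can efficiently obtain expected cost at most $6$ times the optimum while discarding at most $6m$ vertices.

We give a short, self-contained proof of this theorem with no linear program in either the algorithm or the analysis. The algorithm runs the pivot algorithm of Ailon, Charikar and Newman, picks one of its mistakes at random, and deletes the three vertices responsible. After $2m+1$ rounds it returns the cheapest clustering seen. This also answers the question of Devvrit et al. about a purely combinatorial algorithm. Separately, we shorten their LP-based analysis for general graphs, and improve its guarantee from $(O(\log n),O(\log^2 n))$ to $(O(\log n),O(\log n))$, in expectation.

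**Keywords and phrases** Correlation clustering, outliers, bi-criteria approximation, random sampling

## 1 Introduction

Many clustering tasks come with no distances, only with judgments that two items are alike or unlike. Correlation clustering, formulated by Bansal, Blum and Chawla [4], asks for a partition that contradicts the fewest judgments. A few corrupted items can account for most of the contradictions, and so Devvrit, Krishnaswamy and Rajaraman [8] proposed allowing some items to be set aside.

▶ **Problem 1** (Robust-Correlation-Clustering). *The input is a set $V$ of $n$ vertices, a partition $\binom V2=E_+\,\dot\cup\,E_-$, and an integer $0\le m\le n$. A solution is a set $D$ of at most $m$* outliers *together with a partition of $V\setminus D$ into clusters. An edge within $V\setminus D$ is* mis-classified *if it lies in $E_+$ and joins two clusters, or lies in $E_-$ and stays inside one. The aim is to minimize the* cost, *the number of mis-classified edges.*

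▶ **Problem 2** (Robust-Correlation-Clustering on General Graphs). *This is Problem 1 with unlabeled pairs allowed. Such pairs never contribute to the cost.*

We write $\mathsf{Opt}$ for the optimal cost. Even on complete graphs, achieving any finite approximation factor with only $m$ outliers is NP-hard [8]. One therefore looks for an $(a,b)$ *bi-criteria approximation*, which has cost at most $a\cdot\mathsf{Opt}$ and at most $bm$ outliers.

### 1.1 Our Results

Our main contribution is a simpler proof of the main theorem of [8] (Theorem 7 there). As in that paper, the outlier bound always holds and the cost bound holds in expectation.

▶ **Theorem 3.** *On complete graphs, Robust-Correlation-Clustering has a randomized combinatorial algorithm that runs in $O((m+1)n^2)$ time, always discards at most $6m$ vertices, and has expected cost at most $6\,\mathsf{Opt}$.*

The proof in [8] involves three linear programs. It solves a relaxation with up to $\Theta(n^3)$ constraints and deletes the vertices of large fractional value. It then rescales the remaining variables into a solution of a covering LP. Weak duality compares this with a packing LP, which in turn bounds the cost of the pivot algorithm ACNAlg [3].

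Our proof needs none of these programs. It keeps only the elementary property of ACNAlg that underlies the packing bound, which we prove in full as Lemma 6. The rest consists of two observations about a fixed optimal solution. At most $m$ rounds can delete one of its outliers. And a round's cost, counted only when the round deletes none of those outliers, has expectation at most $3\,\mathsf{Opt}$. The algorithm does not need to know or guess $\mathsf{Opt}$. Whether a combinatorial adaptation of ACNAlg could give constant factors was left open in [8, Section 1.1].

The other algorithmic result of [8] (Theorem 8 there) is an $(O(\log n),O(\log^2 n))$ guarantee for general graphs, with both bounds in expectation. Here we keep their LP and essentially their rounding rule. A more direct analysis saves a logarithmic factor. Let $H_n=1+\frac12+\dots+\frac1n$.

▶ **Theorem 4.** *On general graphs, Robust-Correlation-Clustering has a randomized polynomial-time algorithm with expected cost at most $12H_n\,\mathsf{Opt}$ and at most $30H_n\,m$ outliers in expectation.*

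### 1.2 Related Work

The closest work is [8], whose proof of the $(6,6)$ guarantee is the simplest earlier one we know. ACNAlg and Lemma 6 are due to Ailon, Charikar and Newman [3]. Charging its mistakes directly to an optimal clustering is also standard; see, for example, [7]. Later work rounds the covering LP with a better factor than ACNAlg [6], which lowers the constants in the LP approach, and converts integral triangle covers into clusterings [1]. Our aim is simplicity, and we do not claim the best constants.

Our deletion rule has familiar ancestors. When $\mathsf{Opt}=0$, it is the folklore method of removing vertex-disjoint obstructions, each of which must meet the optimal deletion set. Random choices that are likely to hit a fixed optimal solution appear in Pitt's vertex cover algorithm [11], in adaptive sampling for $k$-means [2], and in $k$-center with outliers [9]. What we add is the use of ACNAlg's own mistakes as the sampling distribution, and the resulting analysis. For general graphs we use the random partition of Călinescu, Karloff and Rabani [5] and its standard analysis (see also [10]).

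### 1.3 Paper Outline

Section 2 contains the whole proof of Theorem 3. Section 3 is independent of it and proves Theorem 4.

## 2 Robust-Correlation-Clustering on Complete Graphs: Algorithms

▶ **Definition 5** (Bad Triangles). *A set of three vertices is a* bad triangle *if it spans two edges of $E_+$ and one edge of $E_-$.*

Any clustering of these three vertices mis-classifies an edge, since respecting both positive edges puts the negative edge inside a cluster.

### 2.1 Recap of ACNAlg for Correlation-Clustering [3]

**Algorithm 1** ACNAlg$(W)$, for $W\subseteq V$.

1. Set $U\leftarrow W$.
2. While $U\neq\emptyset$: choose a *pivot* $u\in U$ uniformly at random, form the cluster $\{u\}\cup\{v\in U: uv\in E_+\}$, and remove this cluster from $U$.

Following [8], call a bad triangle *touched* if, at some step, it lies within $U$ and one of its vertices is chosen as the pivot. The pivot then leaves $U$, so this happens at most once for each triangle.

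▶ **Lemma 6** ([3]). *The cost of ACNAlg$(W)$ equals the number of touched triangles. Each edge belongs to at most $3$ touched triangles in expectation.*

**Proof.** An edge $vw$ within $W$ is decided at the first step that removes $v$ or $w$ from $U$. Let $u$ be the pivot of that step. If $u\in\{v,w\}$, the edge is classified correctly. Otherwise it is mis-classified in exactly two cases: $vw$ is negative and both $uv,uw$ are positive, or $vw$ is positive and exactly one of $uv,uw$ is positive. Together these cases say that $\{u,v,w\}$ is bad. Conversely, a pivot that touches a bad triangle has a positive neighbor in it, so the opposite edge is decided at that step. Hence sending each touched triangle to the edge opposite its pivot is a bijection onto the mis-classified edges.

At any step where a bad triangle $t$ lies within $U$, its three vertices are equally likely to be the pivot. So, given that $t$ is touched, it is sent to each of its edges with probability $1/3$. Summing over the bad triangles that contain an edge $e$,

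$$\sum_{t\supset e}\tfrac13\Pr[t\text{ is touched}]=\Pr[e\text{ is mis-classified}]\le 1.\qquad ◀$$

### 2.2 Sampling Algorithm for Robust-Correlation-Clustering

**Algorithm 2** DeleteTriangles$(k)$.

1. Set $W_1\leftarrow V$.
2. For rounds $i=1,\dots,k$:
   - Run ACNAlg$(W_i)$ with fresh randomness. Let $\mathcal C_i$ be its clustering and $c_i$ its cost.
   - Choose one of the $c_i$ touched triangles uniformly at random, and delete its three vertices from $W_i$ to obtain $W_{i+1}$. If $c_i=0$, delete nothing.
3. For an index $i$ minimizing $c_i$, return the clustering $\mathcal C_i$ and the outliers $V\setminus W_i$.

By the bijection in Lemma 6, the triangle can be sampled by taking a uniformly random mis-classified edge together with the pivot that decided it. A round therefore takes $O(n^2)$ time.

### 2.3 Analysis

▶ **Theorem 7.** *On complete graphs, for every integer $k>m$, DeleteTriangles$(k)$ discards at most $3(k-1)$ vertices and has expected cost at most $\frac{3k}{k-m}\,\mathsf{Opt}$.*

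**Proof.** At most $k-1$ triangles are deleted before any round, which gives the outlier bound.

Fix an optimal solution, with outlier set $D^*$. Let $X_i=0$ if round $i$ deletes a vertex of $D^*$, and let $X_i=1$ otherwise. No vertex is deleted twice, so at least $k-m$ rounds have $X_i=1$. In every execution, therefore,

$$(k-m)\min_i c_i\;\le\;\sum_{i=1}^k c_iX_i. \tag{1}$$

Let $a_i$ be the number of triangles touched in round $i$ that are disjoint from $D^*$. Condition on everything up to the end of that round's run of ACNAlg. If $c_i>0$, then $X_i=1$ with probability $a_i/c_i$. If $c_i=0$, then $a_i=0$. In both cases $c_iX_i$ has conditional expectation $a_i$.

Every bad triangle disjoint from $D^*$ contains one of the $\mathsf{Opt}$ edges that the optimal solution mis-classifies. Whatever $W_i$ is, Lemma 6 says that each of these edges lies in at most $3$ touched triangles in expectation. Thus

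$$\mathbb E[c_iX_i]=\mathbb E[a_i]\le 3\,\mathsf{Opt}. \tag{2}$$

Taking expectations in (1) gives $(k-m)\,\mathbb E[\min_i c_i]\le 3k\,\mathsf{Opt}$. ◀

**Proof of Theorem 3.** Take $k=2m+1$. Then $3(k-1)=6m$ and $\frac{3k}{k-m}=6-\frac{3}{m+1}<6$. ◀

## 3 Algorithms for Robust-Correlation-Clustering on General Graphs

We use the relaxation of [8]. All variables lie in $[0,1]$, with $x_{uv}=x_{vu}$ and $x_{uu}=0$.

$$
\begin{aligned}
\text{minimize}\quad &\sum_{uv\in E_+\cup E_-} z_{uv}\\
\text{subject to}\quad & x_{uw}\le x_{uv}+x_{vw} &&\forall u,v,w\in V,\\
& y_u+y_v+z_{uv}\ge 1-x_{uv} &&\forall uv\in E_-,\\
& y_u+y_v+z_{uv}\ge x_{uv} &&\forall uv\in E_+,\\
& \sum_{u\in V} y_u\le m.
\end{aligned}
$$

Its value is at most $\mathsf{Opt}$. To see this, take an optimal solution and give each outlier a cluster of its own. Let $x$, $y$ and $z$ indicate the separated pairs, the outliers and the mis-classified edges, respectively.

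### 3.1 Rounding Algorithm

A partition *splits* a set if the set meets more than one cluster.

**Algorithm 3** DeleteSplitBalls.

1. Compute an optimal LP solution $(x,y,z)$.
2. Independently choose a uniform $R\in[0,1/4]$ and a uniformly random ordering of $V$. Assign each $v$ to the first vertex $p$ in the ordering with $x_{pv}\le R$. Vertices assigned to the same $p$ form a cluster.
3. Discard each $u$ for which $y_u\ge 1/6$ or the partition of Step 2 splits the ball $B_u=\{v\in V:x_{uv}\le 3y_u\}$. Return the partition restricted to the surviving vertices.

The analysis in [8] divides $y_u$ by roughly the distance from $u$ to the nearest other cluster, and bounds the expectation of this ratio by summing over $O(\log n)$ distance scales. All that matters, however, is whether the ratio exceeds a constant. That event concerns a single ball, so the sum over scales can be dropped.

**Proof of Theorem 4.** Sum Lemma 9 below over all vertices and Lemma 10 over all labeled edges, using $\sum_u y_u\le m$ and $\sum_{uv} z_{uv}\le\mathsf{Opt}$. ◀

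Both lemmas rest on the following known property of Step 2. Diameters are measured with respect to $x$.

▶ **Lemma 8** (cf. [5, 10]). *Every cluster has diameter at most $1/2$. A fixed nonempty set $S\subseteq V$ of diameter at most $\delta$ is split with probability at most $4H_n\delta$.*

**Proof.** The first claim follows from $R\le1/4$ and the triangle inequality.

For the second, list the vertices as $p_1,\dots,p_n$ so that the distances $d_j=\min_{s\in S}x_{p_js}$ are nondecreasing; note that $d_1=0$. Among the vertices within distance $R$ of $S$, let $p_j$ come first in the random ordering. Then $p_j$ precedes all of $p_1,\dots,p_{j-1}$. If moreover $R\ge d_j+\delta$, all of $S$ is assigned to $p_j$.

So $S$ is split only if, for some $j$, we have $R\in[d_j,d_j+\delta)$ and $p_j$ precedes $p_1,\dots,p_{j-1}$. For fixed $j$ these two events are independent, with probabilities at most $4\delta$ and exactly $1/j$. Summing over $j$ proves the claim. ◀

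▶ **Lemma 9.** *Each vertex $u$ is discarded with probability at most $30H_n\,y_u$.*

**Proof.** If $y_u\ge1/6$, the bound exceeds $1$. Otherwise $u$ is discarded only if $B_u$ is split. This ball has diameter at most $6y_u$, so Lemma 8 bounds the probability by $24H_n\,y_u$. ◀

▶ **Lemma 10.** *For each labeled edge $uv$, the probability that both ends survive and $uv$ is mis-classified is at most $12H_n\,z_{uv}$.*

**Proof.** We may assume that the event occurs in some outcome. From that outcome we derive inequalities on the LP values, which are not random.

Suppose $uv\in E_-$. The ends share a cluster, so $x_{uv}\le1/2$. They survive, so $y_u,y_v<1/6$. The LP constraint gives $z_{uv}>1/6$, and the claimed bound exceeds $1$.

Suppose $uv\in E_+$. The ends lie in different clusters and neither $B_u$ nor $B_v$ is split, so $v\notin B_u$ and $u\notin B_v$. Hence $y_u,y_v<x_{uv}/3$, and the LP constraint gives $z_{uv}>x_{uv}/3$. By Lemma 8, the pair $\{u,v\}$ is split with probability at most $4H_nx_{uv}\le 12H_nz_{uv}$. ◀

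## References

1. Florian Adriaens and Nikolaj Tatti. Simple Algorithms for Bad Triangle Transversals with Applications to Correlation Clustering. In *ICML*, 2026. arXiv:2602.04463.
2. Ankit Aggarwal, Amit Deshpande, and Ravi Kannan. Adaptive Sampling for k-Means Clustering. In *APPROX/RANDOM*, 2009.
3. Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating Inconsistent Information: Ranking and Clustering. *J. ACM*, 55(5), 2008. Preliminary version in *STOC*, 2005.
4. Nikhil Bansal, Avrim Blum, and Shuchi Chawla. Correlation Clustering. *Machine Learning*, 56(1–3):89–113, 2004.
5. Gruia Călinescu, Howard Karloff, and Yuval Rabani. Approximation Algorithms for the 0-Extension Problem. In *SODA*, 2001.
6. Nairen Cao, Shang-En Huang, and Hsin-Hao Su. Breaking 3-Factor Approximation for Correlation Clustering in Polylogarithmic Rounds. In *SODA*, pages 4124–4154, 2024.
7. Sayak Chakrabarty and Konstantin Makarychev. Single-Pass Pivot Algorithm for Correlation Clustering. Keep it simple! arXiv:2305.13560, 2023.
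8. Devvrit, Ravishankar Krishnaswamy, and Nived Rajaraman. Robust Correlation Clustering. In *APPROX/RANDOM*, 2019. doi:10.4230/LIPIcs.APPROX-RANDOM.2019.33.
9. Hu Ding, Haikuo Yu, and Zixiu Wang. Greedy Strategy Works for k-Center Clustering with Outliers and Coreset Construction. In *ESA*, 2019.
10. Jittat Fakcharoenphol, Satish Rao, and Kunal Talwar. Approximating Metrics by Tree Metrics. *SIGACT News*, 35(2):60–70, 2004.
11. Leonard Pitt. A Simple Probabilistic Approximation Algorithm for Vertex Cover. Technical report, Yale University, 1985.
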